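# The cost of normalizing auxiliary variables under approximate neighborhood interference

Claude

*Autonomous unpublished manuscript*

**Abstract.** Adjusting for treatment-dependent auxiliary variables can improve the precision of a network experiment. Existing guarantees average each unit's auxiliary variable over the design and treat these averages as exact, although they are often simulated. We ask what share of the oracle variance reduction over the Horvitz–Thompson estimator can be guaranteed in large samples when the auxiliary mapping is a black box evaluated at $k$ assignments, including the realized one. Consider bounded-degree networks, bounded outcomes, a fixed number of bounded auxiliary variables, sufficiently fast decay of interference, a binary exposure and Bernoulli$(1/2)$ assignment. If the average auxiliary effect is known, the best share is zero for $k=1$ and the full reduction is attainable for $k=2$. If it is unknown, and neither the interference range nor the size of typical connected components is bounded, the best share is exactly $1-1/k$. When interference decays as neighborhood size to the power $-\alpha$, with $\alpha>1$, the minimax excess over the oracle variance has order $k^{-1}(\log k)^{1-\alpha}$ on grids and $k^{-1}(\log k)^{-\alpha}$ on regular networks of degree at least three and diverging girth. The lower bounds cover all estimators and all adaptive evaluation rules.

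## 1 Introduction

When experimental units are linked by a network, treating one unit can change the outcomes of others. Exposure mappings provide estimands for this setting (Aronow and Samii, 2017). Approximate neighborhood interference (ANI; Leung, 2022) permits inference about them without an outcome model, provided that distant treatments matter little.

Regression adjustment is more delicate here than in the setting of Lin (2013). The usual regressions remain valid (Gao and Ding, 2023), but they can lose precision. Lu, Wang and Zhang (2024), hereafter LWZ, restored the guarantee and extended it to *auxiliary variables*, which may depend on the whole assignment. Their key step normalizes each unit's auxiliary variable using an expectation over the design. In their numerical work this takes $10^4$ or $10^5$ simulated assignments.

Zhang, Wei and Liu (2026) attain the best linear adjustment by subtracting only the average auxiliary effect from the auxiliary contrast. Their covariance estimator still uses each unit's design mean, and they require Monte Carlo errors to be negligible. Wang and Li (2025) and Yu, Zhao and Liu (2026) give related guarantees for baseline covariates under neighborhood interference.

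An auxiliary variable may be the output of a contagion model or an agent-based simulator, so that each assignment costs a full run. In this paper, we determine how far the normalization step can be reduced. We allow $k$ evaluations of the auxiliary mapping and optimize over all procedures. We work on bounded-degree networks with bounded variables and a summability condition on the interference. The lower bounds concern binary exposures.

First, we show that some counterfactual information is indispensable. Under Bernoulli$(1/2)$ assignment, an estimator that sees only the realized auxiliary variables cannot guarantee any share of the oracle gain, even if their average effect is known to be zero. One further evaluation then recovers the whole gain. LWZ showed that centering fails for particular regressions; our bound applies to every estimator.

Second, we find the best guarantee when the average effect is unknown. Independent simulated assignments secure the share $1-1/k$. No procedure secures more if the interference range and the sizes of typical components are unbounded, however fast the interference decays. For finite range and Bernoulli$(1/2)$ assignment, we give the exact share on networks that include disjoint cliques, paths and planar grids.

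Finally, we find how fast the oracle variance can be approached under Bernoulli$(1/2)$ assignment. When interference decays polynomially in neighborhood size, coupled assignments improve the Monte Carlo rate $1/k$ by a power of $\log k$, and nothing does better. The sharp power differs between grids and tree-like networks.

Several ingredients are classical. Borusyak and Hull (2023) recenter variables using simulated assignments. The factor $1-1/k$ in our upper bound is that of double sampling (Cochran, 1977), and finitely many draws likewise suffice for simulated moments (McFadden, 1989). Averaging over random inputs to obtain lower bounds goes back to Bakhvalov (1959). Our coupled assignments randomize a construction of Schulman (1992). Our contributions are the lower bounds for adjustment and the matching constants and rates under ANI.

Section 2 sets out the framework. Section 3 presents the estimator and shows that centering is insufficient. Section 4 gives the optimal share and rates, and Section 5 concludes. All proofs are in the Supplementary Material.

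## 2 Framework, notations and literature review

### 2.1 Framework

There are $n$ units in a known undirected network with path distance $\ell(i,j)$. Write
$$\mathcal N(i,s)=\{j:\ell(i,j)\le s\},\qquad M_s=\sup_n\max_i|\mathcal N(i,s)|.$$
The treatments $D_1,\dots,D_n\in\{0,1\}$ are independent, with known probabilities in $[p_0,1-p_0]$ for a constant $p_0>0$. The design is *fair* if all these probabilities equal $1/2$.

Unit $i$ has fixed potential outcomes $Y_i(d)$ and auxiliary vectors $G_i(d)\in\mathbb R^Q$, for $d\in\{0,1\}^n$, with $Q$ fixed. Its exposure $T_i$ is a known function of the treatments within a fixed distance. Fix two exposure values $t,t'$ whose probabilities $\pi_i(t),\pi_i(t')$ are bounded away from zero, and put
$$w_i=\frac{\mathbf 1(T_i=t)}{\pi_i(t)}-\frac{\mathbf 1(T_i=t')}{\pi_i(t')},\qquad U_i=w_iY_i,\qquad Z_i=w_iG_i .$$
The estimand is $\tau=n^{-1}\sum_i\tau_i$, where $\tau_i=\mathbb EU_i$. The Horvitz–Thompson estimator is $\hat\tau_{\rm HT}=n^{-1}\sum_iU_i$, and the average auxiliary effect is $\tau_G=n^{-1}\sum_i\mathbb EZ_i$. The exposure is *binary* if $T_i\in\{t,t'\}$ always, as in all the numerical examples of LWZ.

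Let $D^{(i,s)}$ be $D$ with the coordinates outside $\mathcal N(i,s)$ redrawn independently. Take a nonincreasing sequence $\theta_s\in[0,2]$. The class $\mathcal C_n(\theta)$ consists of the populations $(Y,G)$ for which
$$|f_i|\le1,\qquad \mathbb E|f_i(D)-f_i(D^{(i,s)})|\le\theta_s\quad\text{for all }i\text{ and }s\ge0, \tag{1}$$
whenever $f_i$ is $U_i$ or a coordinate of $Z_i$. The choice $\theta_s=2\cdot\mathbf 1(s<K)$ gives the class $\mathcal C_n^K$ of range $K$.

For positive $\theta_s$, a bounded population with ANI coefficients $O(\theta_s)$ satisfies (1) after rescaling. Conversely, a binary exposure has $|w_i|\ge1$. Any arrays satisfying (1) then come from the bounded population $Y_i=U_i/w_i$, $G_i=Z_i/w_i$, which obeys the same decay bound beyond the range of the exposure mapping.

**Assumption 1.** The degrees are uniformly bounded, and
$$\eta(s):=\inf_{s=s_0<s_1<\cdots}\ \sum_{j\ge0}(M_{s_{j+1}}\theta_{s_j})^{1/2}\longrightarrow0\quad\text{as }s\to\infty .$$

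On bounded-degree networks this holds for every finite range. It also holds if $M_s\to\infty$ and $\theta_s=O(M_s^{-\alpha})$ for some $\alpha>1$; see Section D.

### 2.2 Adjustment with exact normalization

If $\tau_G$ is known, the estimator $\hat\tau_{\rm HT}-\beta^\top(n^{-1}\sum_iZ_i-\tau_G)$ is unbiased, and $n$ times its variance is
$$\sigma^2(\beta)=\operatorname{Var}\Big\{n^{-1/2}\sum_i(U_i-\beta^\top Z_i)\Big\}.$$
Fix $L\ge1$ and let $\mathcal B=\{\beta:\|\beta\|_1\le L\}$. The oracle variance and the *oracle gain* are
$$\sigma^2_{\rm opt}=\min_{\beta\in\mathcal B}\sigma^2(\beta),\qquad\Gamma=\sigma^2(0)-\sigma^2_{\rm opt}.$$
Under Assumption 1 and the usual lower bound on the Hessian of $\sigma^2$, the constraint is inactive for large $L$.

This is the benchmark of Zhang, Wei and Liu (2026) for one contrast. LWZ use the normalization $\phi_0(G_i)=G_i-w_i\mathbb EZ_i/\mathbb Ew_i^2$. When $w_i^2$ is nonrandom, as for the direct effect in a fair design, $w_i\phi_0(G_i)=Z_i-\mathbb EZ_i$ and the two benchmarks coincide.

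### 2.3 Procedures with an evaluation budget

A *procedure with budget $k$* observes $D$ and $Y(D)$. It evaluates $(G_1(d),\dots,G_n(d))$ at $d=D$ and at up to $k-1$ further assignments, and then reports $\hat\tau$. The further assignments may be random and may depend on everything seen so far. The procedure knows the population class, but has no other information about $G$. Its risk is $r_n=n\mathbb E(\hat\tau-\tau)^2$.

**Definition 1.** A share $\rho$ is *attainable* on classes $\mathcal C_n$ if some sequence of procedures with budget $k$ satisfies
$$\limsup_{n\to\infty}\ \sup_{\mathcal C_n}\ \{r_n-\sigma^2(0)+\rho\Gamma\}\le0 .$$
Let $\rho^*(k)$ be the supremum of the attainable shares. The *minimax excess variance* is
$$e(k)=\inf\ \limsup_{n\to\infty}\ \sup_{\mathcal C_n}\ (r_n-\sigma^2_{\rm opt}),$$
where the infimum is over the same sequences of procedures.

The share $0$ is the no-harm guarantee, and the share $1$ is oracle efficiency. The budget stays fixed as $n\to\infty$.

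## 3 Normalization from finitely many evaluations

### 3.1 Simulated normalization

Call $(D^1,\dots,D^k)$ a *local coupling* if $D^1=D$, each $D^u$ has the law of $D$, and the vectors $(D_j^1,\dots,D_j^k)$ are independent across $j$. Independent draws from the design are one example. Define
$$W_i=Z_i(D)-\frac1k\sum_{u=1}^kZ_i(D^u),\qquad\hat\tau(\beta)=\frac1n\sum_i(U_i-\beta^\top W_i),\qquad v(\beta)=n\operatorname{Var}\hat\tau(\beta).$$
The average of $k$ values is a poor estimate of $\mathbb EZ_i$. Nevertheless $\mathbb EW_i=0$ exactly, which is the property that the network-dependent regression of LWZ needs.

Following their construction, let $B_{ij}=\mathbf 1\{\ell(i,j)\le b_n\}$ and $\hat V_i(\beta)=U_i-\beta^\top W_i-\hat\tau(\beta)$, and set
$$\hat\sigma^2(\beta)=\frac1n\sum_{i,j}B_{ij}\hat V_i(\beta)\hat V_j(\beta),\qquad\hat\beta\in\arg\min_{\beta\in\mathcal B}\hat\sigma^2(\beta).$$

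**Assumption 2.** $b_n\to\infty$ and $\epsilon_n:=M_{b_n}\inf_s\{\theta_s+(M_{b_n+s}/n)^{1/2}\}\to0$.

Under Assumption 1, every bandwidth that diverges slowly enough satisfies Assumption 2.

**Proposition 1.** Suppose Assumptions 1 and 2 hold. Let $\beta^*$ minimize $v$ over $\mathcal B$, and let $R=n^{-1}\sum_{i,j}B_{ij}(\tau_i-\tau)(\tau_j-\tau)$. Uniformly over $\mathcal C_n(\theta)$ and over local couplings,
$$n\mathbb E\{\hat\tau(\hat\beta)-\hat\tau(\beta^*)\}^2\to0,\qquad\hat\sigma^2(\hat\beta)=v(\beta^*)+R+o_{\mathbb P}(1).$$
In particular, $r_n=v(\beta^*)+o(1)$. If $\liminf v(\beta^*)>0$, then $\{n/v(\beta^*)\}^{1/2}\{\hat\tau(\hat\beta)-\tau\}$ is asymptotically standard normal.

The term $R$ is the same as without adjustment. The Wald interval is asymptotically conservative when $\liminf R\ge0$ and the variance is nondegenerate. It is no longer than the unadjusted interval, since $\hat\sigma^2(\hat\beta)\le\hat\sigma^2(0)$.

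**Theorem 1.** Suppose Assumptions 1 and 2 hold and $D^1,\dots,D^k$ are independent. Uniformly over $\mathcal C_n(\theta)$:

(i) $\hat\tau(\hat\beta)$ has risk $\sigma^2(0)-(1-1/k)\Gamma+o(1)$;

(ii) if $\tau_G$ is known and $k=2$, then $\hat\tau_{\rm HT}-\hat\beta^\top\{n^{-1}\sum_iZ_i(D)-\tau_G\}$ has risk $\sigma^2_{\rm opt}+o(1)$.

In large samples, one simulated assignment therefore secures half of the oracle gain, and nineteen secure 95%.

### 3.2 Centering alone guarantees no gain

Theorem 1(ii) uses the second evaluation only to choose the coefficient. The next result shows that it cannot be dropped.

**Theorem 2.** Suppose the exposure is binary and the design is fair. Let $n\ge8$ and $h=2\lfloor n/8\rfloor$. For every procedure with budget $1$, there are two populations $P_0,P_1\in\mathcal C_n^0$, both with $\tau_G=0$, such that $\sigma^2(0)=\Gamma=h/n$ under $P_0$, $\sigma^2(0)=0$ under $P_1$, and
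$$r_n(P_0)^{1/2}+r_n(P_1)^{1/2}\ge\{(h-\sqrt h)/n\}^{1/2}.$$

A no-harm procedure has $r_n(P_1)\to0$. It therefore gains nothing asymptotically under $P_0$, where the oracle removes all the variance. Since $\mathcal C_n^0\subseteq\mathcal C_n(\theta)$, the best share among populations with $\tau_G=0$ jumps from zero at $k=1$ to one at $k=2$. Baseline covariates escape this bound because their values are known at every assignment.

## 4 Limits of all normalizing procedures

We now return to the case of unknown $\tau_G$.

### 4.1 The largest attainable share

Without interference, evaluating $G$ at $D$ and at its complement reveals the entire mapping. One might hope that antithetic or adaptive choices also improve the share under ANI. They do not, unless the interference is confined to sets of bounded size.

**Theorem 3.** Suppose the exposure is binary and Assumption 1 holds.

(i) Suppose $\theta_s>0$ for all $s$. Suppose also that, for every $m$, the proportion of units in connected components of size at least $m$ does not tend to zero. Then, on $\mathcal C_n(\theta)$,
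$$\rho^*(k)=1-1/k\qquad\text{for every }k\ge1 .$$

(ii) Suppose the design is fair and the units can be colored with $m$ colors so that no $K$-neighborhood repeats a color. Suppose also that the proportion of units with $|\mathcal N(i,K)|=m$ does not tend to zero. Then, on $\mathcal C_n^K$,
$$\rho^*(k)=\frac{1-1/k}{1-2^{-m}}\qquad\text{for }1\le k\le2^m .$$

**Example 1.** Part (ii) covers disjoint cliques of size $m$ with $K=1$, and paths with $m=2K+1$. It covers planar grids with $m=2K^2+2K+1$, using the coloring $(x,y)\mapsto x+(2K+1)y\bmod m$ of Golomb and Welch (1970). On a planar grid with $K=2$, guaranteeing the full oracle gain takes exactly $2^{13}=8192$ evaluations, although twenty secure 95% of it.

The proof uses auxiliary variables with high-order interactions. A similar limit holds in finite samples for additive spillovers.

**Proposition 2.** Consider the direct effect, $T_i=D_i$, in a fair design on disjoint cliques of size $m>k$. Suppose it is known that $G_i(d)=Y_i(d)=\frac12\sum_ja_{ij}(2d_j-1)$, where $j$ ranges over the clique of $i$. If a procedure with budget $k$ satisfies $r_n\le\kappa\sigma^2(0)$ for all real arrays $(a_{ij})$, then $\kappa\ge(m-k)/\{k(m-1)\}$.

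This bound tends to $1/k$ as $m$ grows. Here normalization amounts to trace estimation, and the proof uses the Gaussian argument familiar from that literature (Wimmer, Wu and Zhang, 2014).

### 4.2 The rate of approach to the oracle

The populations behind Theorem 3(i) have a long range, so ANI forces their variance to be small. This leaves room to reduce the absolute excess variance, which is of order $1/k$ in the worst case under independent draws. Below, $\lesssim$ and $\asymp$ refer to $k\to\infty$, with constants free of $k$.

**Theorem 4.** Suppose the exposure is binary, the design is fair, the degrees are uniformly bounded and $M_s\to\infty$. In (i)–(iii), let $\theta_s=M_s^{-\alpha}$ with $\alpha>1$. The following hold on $\mathcal C_n(\theta)$.

(i) Suppose there is $c>0$ such that, for each $s$ and all large $n$, at least $cn$ units have $|\mathcal N(i,s)|\ge cM_s$. Then
$$k^{-1}(\log k)^{-\alpha}\lesssim e(k)\lesssim k^{-1}(\log k)^{1-\alpha}.$$

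(ii) On cubic grids of any fixed dimension, $e(k)\asymp k^{-1}(\log k)^{1-\alpha}$.

(iii) On regular networks of fixed degree at least three whose girth tends to infinity, $e(k)\asymp k^{-1}(\log k)^{-\alpha}$.

(iv) On square planar grids with $\theta_s=\exp(-\gamma s)$ and $\gamma>0$,
$$1\lesssim k\,e(k)\exp\{\gamma(\tfrac12\log_2k)^{1/2}\}\lesssim\log k .$$

With $k$ coupled assignments, one can enumerate the treatment configurations of all neighborhoods containing about $\log_2k$ units at once. Only the interference beyond that radius then incurs Monte Carlo error. On a grid, about $\log k$ nearby units can respond to the same unenumerated configuration, and their errors accumulate. In a tree, few neighborhoods of nearly that radius can contain it. This explains why both ends of (i) occur.

The lower bounds in Theorems 3 and 4 use populations whose auxiliary variable equals the outcome, so the experiment is just one of the $k$ evaluations. They remain valid if the experiment is run at whichever evaluated assignment the analyst prefers, with $\tau$ defined by the original design. Rerandomization within the same budget therefore cannot overcome them.

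## 5 Conclusion

We have determined what a limited number of evaluations of a black-box auxiliary mapping can guarantee. Under the stated conditions, the exact normalization of LWZ can be replaced by one simulated assignment without losing the no-harm property. Centering alone guarantees no gain, and the share $1-1/k$ and the rates in Theorem 4(ii)–(iii) cannot be improved.

These are worst-case statements, and they do not restrict an analyst who can compute $\mathbb EZ_i$ in closed form. We have not determined the optimal share for exposures with more than two values or with the Hájek estimator as baseline. Growing degrees, and budgets that grow with $n$, also remain open.

## References

Aronow, P. M. and Samii, C. (2017). Estimating average causal effects under general interference, with application to a social network experiment. *Ann. Appl. Stat.* 11.

Bakhvalov, N. S. (1959). On the approximate calculation of multiple integrals. English translation in *J. Complexity* 31 (2015).

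Borusyak, K. and Hull, P. (2023). Nonrandom exposure to exogenous shocks. *Econometrica* 91.

Cochran, W. G. (1977). *Sampling Techniques*, 3rd ed. Wiley.

Gao, M. and Ding, P. (2023). Causal inference in network experiments: regression-based analysis and design-based properties. arXiv:2309.07476.

Golomb, S. W. and Welch, L. R. (1970). Perfect codes in the Lee metric and the packing of polyominoes. *SIAM J. Appl. Math.* 18.

Janson, S. (1988). Normal convergence by higher semiinvariants with applications to sums of dependent random variables and random graphs. *Ann. Probab.* 16.

Leung, M. P. (2022). Causal inference under approximate neighborhood interference. *Econometrica* 90.

Lin, W. (2013). Agnostic notes on regression adjustments to experimental data. *Ann. Appl. Stat.* 7.

Lu, X., Wang, Y. and Zhang, Z. (2024). Adjusting auxiliary variables under approximate neighborhood interference. arXiv:2411.19789.

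Madiman, M. and Barron, A. (2007). Generalized entropy power inequalities and monotonicity properties of information. *IEEE Trans. Inform. Theory* 53.

McFadden, D. (1989). A method of simulated moments for estimation of discrete response models without numerical integration. *Econometrica* 57.

Schulman, L. J. (1992). Sample spaces uniform on neighborhoods. *Proc. STOC*.

Wang, X. and Li, S. (2025). Covariate adjustment cannot hurt: treatment effect estimation under interference with low-order outcome interactions. arXiv:2509.03050.

Wimmer, K., Wu, Y. and Zhang, P. (2014). Optimal query complexity for estimating the trace of a matrix. *Proc. ICALP*.

Yu, H., Zhao, A. and Liu, H. (2026). Unbiased treatment effect estimation under network interference via neighborhood-excluded cross-fitting. arXiv:2609.23284.

Zhang, H., Wei, Y. and Liu, H. (2026). Rerandomization and high-dimensional adjustment with assignment-dependent auxiliary variables under network interference. arXiv:2610.27741.

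# Supplementary Material

Section A proves Proposition 1 and Theorem 1. Section B proves Theorem 2. Section C proves Theorem 3 and Proposition 2. Section D proves Theorem 4.

Throughout, $\|\cdot\|$ is the $L^2$ norm, and $C$ denotes constants free of $n$, the population and the coupling. In the lower bounds we specify $U_i$ and a scalar $Z_i$, and set any other coordinates of $Z_i$ to zero. For a binary exposure, observing these at a known assignment is equivalent to observing $Y_i$ and $G_i$.

## A Proofs of Proposition 1 and Theorem 1

Let $\omega_1,\dots,\omega_n$ be independent with finite ranges. Every function $f(\omega)$ has a Hoeffding decomposition $f=\sum_Hf_H$ over subsets $H$ of the units. Components with different indices are orthogonal, and $\mathbb E(f\mid\omega_I)=\sum_{H\subseteq I}f_H$.

A nonempty $H$ lies in $\mathcal N(i,s)$ for at most $M_s$ units $i$. If each $f_i$ depends only on $\omega_{\mathcal N(i,s)}$, the Cauchy–Schwarz inequality therefore gives
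$$\operatorname{Var}\Big(\sum_if_i\Big)\le M_s\sum_i\operatorname{Var}(f_i). \tag{2}$$
This is the variance drop inequality (Madiman and Barron, 2007).

Write $S_f=n^{-1/2}\sum_i(f_i-\mathbb Ef_i)$. Let $f_i^{(s)}=\mathbb E(f_i\mid\omega_{\mathcal N(i,s)})$, and let $S_f^{(s)}$ be the corresponding centered sum. Define
$$a(H)=\sum_i\|f_{i,H}\|,\qquad a_s(H)=\sum_i\|f_{i,H}\|\,\mathbf 1\{H\not\subseteq\mathcal N(i,s)\}.$$

**Lemma 1.** Suppose Assumption 1 holds and the arrays $(f_i),(g_i)$ satisfy (1) with $\omega$ in place of $D$. Then
$$\sum_Ha_s(H)^2\le n\eta(s)^2,\qquad\sum_{H\ne\emptyset}a(H)^2\le n\{1+\eta(0)\}^2 .$$
Consequently, $\|S_f-S_f^{(s)}\|\le\eta(s)$, the variables $S_f^2$ are uniformly integrable, and
$$\frac1n\sum_{\ell(i,j)>2s}|\operatorname{Cov}(f_i,g_j)|\le2\eta(s)\{1+\eta(0)\}. \tag{3}$$

*Proof.* By (1),
$$\sum_{H\not\subseteq\mathcal N(i,s)}\|f_{i,H}\|^2=\tfrac12\mathbb E\{f_i(\omega)-f_i(\omega^{(i,s)})\}^2\le\theta_s .$$
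Since $\theta_s\to0$, each $H$ with $f_{i,H}\ne0$ lies in some neighborhood of $i$. Given $s=s_0<s_1<\cdots$, split $a_s=\sum_ja^{(j)}$, where $a^{(j)}(H)$ collects the units $i$ with $H\subseteq\mathcal N(i,s_{j+1})$ and $H\not\subseteq\mathcal N(i,s_j)$. There are at most $M_{s_{j+1}}$ such units, so
$$\sum_Ha^{(j)}(H)^2\le nM_{s_{j+1}}\theta_{s_j}. \tag{4}$$
Minkowski's inequality gives the first bound. For nonempty $H$, the difference $a(H)-a_0(H)$ is at most one on singletons and is zero otherwise. This gives the second bound.

Orthogonality yields $\|S_f-S_f^{(s)}\|\le\eta(s)$. For fixed $s$, the bounded summands of $S_f^{(s)}$ have a dependency graph of degree at most $M_{2s}$. Hence $S_f^{(s)}$ has a uniformly bounded fourth moment, and uniform integrability follows from $\eta(s)\to0$.

Finally, $|\operatorname{Cov}(f_i,g_j)|\le\sum_{H\neq\emptyset}\|f_{i,H}\|\|g_{j,H}\|$. If $\ell(i,j)>2s$, no nonempty $H$ lies in both $s$-neighborhoods. Summing and applying Cauchy–Schwarz with the first two bounds gives (3). ∎

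*Proof of Proposition 1.* Take $\omega_j=(D_j^1,\dots,D_j^k)$. After division by two, $U_i-\tau$ and the coordinates of $W_i$ satisfy (1). Let $f,g$ be any two of these arrays, and put $F_i=f_i\sum_jB_{ij}g_j$.

Replacing $f,g$ by $f^{(s)},g^{(s)}$ changes $F_i$ by at most $CM_{b_n}\theta_s$ in $L^1$. The resulting variable is bounded by $CM_{b_n}$ and depends only on $\omega_{\mathcal N(i,b_n+s)}$. Applying (2) and optimizing over $s$ gives
$$\mathbb E\Big|n^{-1}\sum_i(F_i-\mathbb EF_i)\Big|\le C\epsilon_n .$$
By (3),
$$n^{-1}\sum_i\mathbb EF_i=\operatorname{Cov}(S_f,S_g)+n^{-1}\sum_{i,j}B_{ij}\,\mathbb Ef_i\,\mathbb Eg_j+o(1).$$
Because $\mathbb EW_i=0$, the middle term is $R$ when $f=g=U-\tau$ and is zero otherwise.

Centering at $\hat\tau(\beta)$ instead of $\tau$ changes the variance estimator by at most $CM_{b_n}|\hat\tau(\beta)-\tau|$. The supremum of this quantity over $\mathcal B$ has expectation at most $CM_{b_n}n^{-1/2}\le C\epsilon_n$. Therefore
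$$\delta_n:=\sup_{\beta\in\mathcal B}|\hat\sigma^2(\beta)-v(\beta)-R|$$
satisfies $\mathbb E\delta_n\to0$ uniformly. This proves the claim about $\hat\sigma^2(\hat\beta)$.

Let $\Sigma=\operatorname{Cov}(S_W)$. Since $\beta^*$ minimizes the quadratic $v$ over a convex set,
$$(\hat\beta-\beta^*)^\top\Sigma(\hat\beta-\beta^*)\le v(\hat\beta)-v(\beta^*)\le2\delta_n .$$
The vector $S_W$ lies in the range of $\Sigma$ almost surely. With $\Sigma^+$ the pseudoinverse,
$$\{(\hat\beta-\beta^*)^\top S_W\}^2\le2\delta_nS_W^\top\Sigma^+S_W,\qquad\mathbb E(S_W^\top\Sigma^+S_W)\le Q. \tag{5}$$
The left side of the first inequality equals $n\{\hat\tau(\hat\beta)-\hat\tau(\beta^*)\}^2$, and it tends to zero in probability. It is dominated by the uniformly integrable variable $4L^2\max_qS_{W,q}^2$, so it also tends to zero in mean, uniformly.

A standardized sum of $n$ uniformly bounded variables is asymptotically normal if its dependency graph has bounded degree and its variance is at least a constant times $n$ (Janson, 1988, Theorem 2). Apply this to $S_f^{(s)}$, with $f_i=U_i-\beta^{*\top}W_i$ and $s$ large and fixed. Letting $s\to\infty$ and using Lemma 1 proves asymptotic normality. ∎

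*Proof of Theorem 1.* For independent draws,
$$\operatorname{Cov}(S_U,S_W)=(1-1/k)\operatorname{Cov}(S_U,S_Z),\qquad\operatorname{Cov}(S_W)=(1-1/k)\operatorname{Cov}(S_Z).$$
Hence $v(\beta)=\sigma^2(0)-(1-1/k)\{\sigma^2(0)-\sigma^2(\beta)\}$, and (i) follows from Proposition 1.

For $k=2$, the same identity shows that $\beta^*$ minimizes $\sigma^2$ over $\mathcal B$. Also $\operatorname{Cov}(S_Z)=2\Sigma$, so the argument at (5) applies to $S_Z$. It gives $\mathbb E\{(\hat\beta-\beta^*)^\top S_Z\}^2\to0$, which proves (ii). ∎

## B Proof of Theorem 2

We compare two priors, in the manner of Le Cam. Fix disjoint groups $I_0,I_1$ of $2h$ units each. Set $U_i=Z_i$ on $I_0$, $U_i=0$ on $I_1$, and $U_i=Z_i=0$ elsewhere. For $j\in\{0,1\}$, prior $j$ generates $Z$ as follows.

1. Choose $h$ units of $I_j$ uniformly at random and call them *responsive*. For these units set $Z_i(d)=\xi_i(2d_i-1)$, with independent uniform signs $\xi_i$.
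2. Draw $F$ uniformly from $\{0,\dots,h\}$.
3. Give the other $h$ units of $I_j$ constant values $Z_i=\pm1$, with $F$ positive values placed uniformly.
4. Give the units of $I_{1-j}$ constant values $Z_i=\pm1$, with $3h/2-F$ positive values placed uniformly.

Exactly half of the $3h$ constant values are positive. Thus $\tau_G=0$ for every such population, and the observable $X=\sum_iZ_i(D)$ is a sum of $h$ independent uniform signs.

Under prior 0, $n(\hat\tau_{\rm HT}-\tau)=X$, so $\sigma^2(0)=\Gamma=h/n$. Under prior 1, every $U_i$ is constant, so $\hat\tau_{\rm HT}=\tau$.

Under both priors, the observed signs are independent of $D$. Given the number of positive signs in each group, they are uniformly arranged within groups. These two counts are determined by $X$ and the count $N_0$ in $I_0$. Given $X$, the count $N_0$ is uniform on $\{h/2,\dots,3h/2\}$ under prior 1, and uniform on the same set shifted by $X/2$ under prior 0.

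Let $\Lambda$ be the minimum of the two laws of the data, including the procedure's own randomness. Since $\mathbb E|X|^3\le(\mathbb EX^2\,\mathbb EX^4)^{1/2}\le\sqrt3h^{3/2}$,
$$\int X^2\,d\Lambda=\mathbb E\Big[X^2\Big\{1-\frac{|X|}{2(h+1)}\Big\}\Big]\ge h-\sqrt h .$$
Put $V=n(\hat\tau_{\rm HT}-\hat\tau)$, and let $\bar r_j$ be the average risk under prior $j$. Then
$$(n\bar r_0)^{1/2}+(n\bar r_1)^{1/2}\ge\|X-V\|_{L^2(\Lambda)}+\|V\|_{L^2(\Lambda)}\ge(h-\sqrt h)^{1/2}.$$
Choose $P_j$ in the support of prior $j$ with risk at least $\bar r_j$. ∎

## C Proofs of Theorem 3 and Proposition 2

**Lemma 2.** Let $p$ be uniform on $(0,1)$. Given $p$, let finitely many signs $\xi_c$ be independent with $\mathbb P(\xi_c=1\mid p)=p$, and let $\tau=\sum_cx_c\xi_c$ for fixed weights $x_c$. Suppose $\nu$ distinct signs are read adaptively, using extra randomness independent of $(p,\xi)$. Let $\mathcal F$ be generated by this randomness and the readings. Then
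$$\operatorname{Var}(\tau\mid\mathcal F)=\mathbb E\{4p(1-p)\mid\mathcal F\}\Big\{\frac{(\sum'x_c)^2}{\nu+2}+\sum\nolimits'x_c^2\Big\},$$
where $\sum'$ runs over the unread signs.

*Proof.* Fix the extra randomness. A given sequence of readings occurs exactly when the signs in that sequence take the stated values. Hence the posterior of $p$ is a beta law whose parameters sum to $\nu+2$. Given $(p,\mathcal F)$, the unread signs remain independent, with mean $2p-1$ and variance $4p(1-p)$.

Such a beta law satisfies $\operatorname{Var}(p\mid\mathcal F)=\mathbb E\{p(1-p)\mid\mathcal F\}/(\nu+2)$. The law of total variance completes the proof. ∎

Under this prior, every procedure has average risk at least $n\mathbb E\operatorname{Var}(\tau\mid\mathcal F)$. Note that $\mathbb E\{4p(1-p)\}=2/3$.

*Proof of Theorem 3: no larger share is attainable.* Select $J$ units, and for each selected unit $i$ select a set $H_i$ of $m$ units. With signs as in Lemma 2, put
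$$U_i(d)=Z_i(d)=\zeta\,\xi_{i,d_{H_i}}$$
for the selected units, and put $U_i=Z_i=0$ for the others.

In (i), select the units in components of size at least $m$, and take $H_i\subseteq\mathcal N(i,m)$ and $\zeta=\theta_m/2$. In (ii), select the units with $|\mathcal N(i,K)|=m$, and take $H_i=\mathcal N(i,K)$ and $\zeta=1$. Every resulting population belongs to the relevant class. We pass to a subsequence on which $J/n$ is bounded away from zero.

Here $\Gamma=\sigma^2(0)$. Writing bars for prior averages, an attainable share must therefore satisfy
$$\bar r_n\le(1-\rho)\,\bar\sigma^2(0)+o(1). \tag{6}$$
Given $(p,D)$, the errors $U_i(D)-\tau_i$ are independent with mean zero. It follows that
$$\bar\sigma^2(0)=\frac{2\zeta^2}{3n}\sum_{i\text{ selected}}\Big\{1-\sum_x\mathbb P(D_{H_i}=x)^2\Big\}. \tag{7}$$
Each evaluation reads one sign per selected unit, and the outcomes reveal no additional signs. Thus $\nu\le Jk$. The weight of $\xi_{i,x}$ in $\tau$ is $\zeta\mathbb P(D_{H_i}=x)/n$.

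In (i), let $\varepsilon=(1-p_0)^m$, with $m$ large enough that $k\varepsilon<1$. The unread weight is at least $\zeta J(1-k\varepsilon)/n$, so Lemma 2 gives
$$\bar r_n\ge\frac{2\zeta^2J}{3n}\cdot\frac{J(1-k\varepsilon)^2}{Jk+2}.$$
By (6) and (7), $1-\rho\ge(1-k\varepsilon)^2/k$. Now let $m\to\infty$.

In (ii), put $N=2^m$. There are $JN$ signs, each of weight $1/(nN)$. The expression in braces in Lemma 2 equals $(JN-\nu)(JN+2)/\{n^2N^2(\nu+2)\}$, which decreases in $\nu$. Hence
$$\bar r_n\ge\frac{2J}{3n}\Big(\frac1k-\frac1N\Big)-o(1),\qquad\bar\sigma^2(0)=\frac{2J}{3n}\Big(1-\frac1N\Big).$$
By (6), $1-\rho\ge\kappa_0:=(N-k)/\{k(N-1)\}$. This is the stated bound, because $1-\kappa_0=(1-1/k)/(1-1/N)$.

*Proof of Theorem 3: attainment.* For (i), use Theorem 1(i).

For (ii), let $c(j)$ be the color of unit $j$. Put $y^1=0$, and sample $y^2,\dots,y^k$ without replacement from $\mathbb F_2^m\setminus\{0\}$, independently of $D$. Define $D_j^u=D_j+y^u_{c(j)}\bmod2$. Given the $y^u$, this is a local coupling.

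In a fair design, the Hoeffding components are multiples of $\chi_H(D)=\prod_{j\in H}(2D_j-1)$. Passing from $S_Z$ to $S_W$ multiplies the component indexed by $H$ by $1-\psi_H$, where
$$\psi_H=\frac1k\sum_u(-1)^{\sum_{j\in H}y^u_{c(j)}}.$$
Only nonempty sets inside a $K$-neighborhood contribute. Their colors are distinct, so the summand is a nontrivial character of $\mathbb F_2^m$. Such a character averages to $-1/(N-1)$ over the nonzero vectors.

For $u\ne u'$, the vector $y^u+y^{u'}$ is uniform on the nonzero vectors. Therefore $\mathbb E\psi_H=\mathbb E\psi_H^2=\kappa_0$, and both $1-\psi_H$ and $(1-\psi_H)^2$ have mean $1-\kappa_0$. Averaging $v$ over the $y^u$ gives
$$\mathbb E_yv(\beta)=\sigma^2(0)-(1-\kappa_0)\{\sigma^2(0)-\sigma^2(\beta)\}.$$
Proposition 1 is uniform over couplings, so
$$r_n=\mathbb E_y\min_{\mathcal B}v+o(1)\le\sigma^2(0)-(1-\kappa_0)\Gamma+o(1).\qquad∎$$

*Proof of Proposition 2.* Let $J=n/m$. Since $w_i=2(2D_i-1)$,
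$$\tau=\frac1n\sum_ia_{ii},\qquad\sigma^2(0)=\frac1n\sum_{i<j}(a_{ij}+a_{ji})^2 .$$
In each clique take the coefficient matrix $a=\mu I+E$. The entries of all the matrices $E$ are independent standard normal, and the common value $\mu$ is independent normal with mean zero and variance $V$. Then $\bar\sigma^2(0)=m-1$.

An evaluation returns one matrix–vector product in each clique. Orthonormalize the query vectors, and supply a new direction whenever a query is redundant; this only adds information. The data in each clique become $ax_1,\dots,ax_k$ for adaptively chosen orthonormal vectors $x_u$.

By rotation invariance and induction, given $\mu$ and the past, each $E$ remains standard Gaussian on the unqueried directions, independently across cliques. Thus $ax_u$ is conditionally normal with mean $\mu x_u$ and identity covariance, and the posterior variance of $\mu$ is $(Jk+1/V)^{-1}$.

Given $\mu$ and the data, the unobserved parts of the $J$ traces are independent, each with mean $(m-k)\mu$ and variance $m-k$. Hence
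$$\kappa(m-1)\ge\bar r_n\ge\frac1n\Big\{\frac{J^2(m-k)^2}{Jk+1/V}+J(m-k)\Big\}.$$
As $V\to\infty$, the right side tends to $(m-k)/k$. ∎

## D Proof of Theorem 4

We first prove two general bounds. Let $\mathcal H_s$ be the family of sets contained in no $s$-neighborhood, and define $a_s(H)$ from the array $(U_i)$ as in Section A.

**Lemma 3.** Suppose the design is fair and Assumption 1 holds. Let $z=\lfloor\log_2k\rfloor$ and suppose $M_s2^{M_s}\le2^z$. Then
$$e(k)\le\frac4k\limsup_n\sup_{\mathcal C_n(\theta)}\frac1n\sum_{H\in\mathcal H_s}a_s(H)^2\le\frac{4\eta(s)^2}k .$$

*Proof.* We use a randomized form of the labeling of Schulman (1992). Independently of $D$, choose $\lambda_1,\dots,\lambda_n\in\mathbb F_2^z$ in order, with $\lambda_j$ uniform outside
$$\bigcup_{i\in\mathcal N(j,s)}\operatorname{span}\{\lambda_l:l\in\mathcal N(i,s),\ l<j\}.$$
At most $M_s2^{M_s-1}\le2^{z-1}$ vectors are excluded. The labels in every $s$-neighborhood are linearly independent. For any nonempty $H$, conditioning on the labels preceding its largest element shows that
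$$\mathbb P\Big(\sum_{j\in H}\lambda_j=0\Big)\le2^{1-z}\le4/k. \tag{8}$$

For $u\in\mathbb F_2^z$, put $D_j^u=D_j+\langle u,\lambda_j\rangle\bmod2$. Given the labels, these $2^z\le k$ assignments form a local coupling, with $u=0$ giving $D$.

Let $\Pi f(D)=2^{-z}\sum_uf(D^u)$. Then $\Pi\chi_H=\chi_H\mathbf 1(\sum_{j\in H}\lambda_j=0)$. Thus $\Pi$ is an orthogonal projection, and $S_W=(I-\Pi)S_Z$. For an oracle coefficient $\beta^\circ$,
$$v(\beta^\circ)=\|(I-\Pi)(S_U-\beta^{\circ\top}S_Z)\|^2+\|\Pi S_U\|^2\le\sigma^2_{\rm opt}+\|\Pi S_U\|^2 .$$
By linear independence, only sets in $\mathcal H_s$ contribute to $\Pi S_U$. By (8),
$$\mathbb E_\lambda\|\Pi S_U\|^2\le\frac4{kn}\sum_{H\in\mathcal H_s}a_s(H)^2 .$$
Proposition 1 and Lemma 1 complete the proof. ∎

**Lemma 4.** Suppose the exposure is binary and the design is fair. Fix $s,g,m$ with $\theta_s>0$ and $2^m\ge\max(8k,4/\theta_s)$. Suppose there are disjoint groups $I_1,\dots,I_J$ of $g$ units each, and sets $H_1,\dots,H_J$ of $m$ units each, such that $H_j\subseteq\mathcal N(i,s+1)$ for all $i\in I_j$. If $J\to\infty$, then
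$$e(k)\ge\frac{\theta_s}{320k}\liminf_n\frac{g^2J}n .$$

*Proof.* Let $q$ be the power of two in $[2/\theta_s,4/\theta_s)$. For each $j$, form a table $f_j$ indexed by $\{0,1\}^{H_j}$ and divide it into cells of $q$ entries. In each cell, independently mark one uniformly chosen entry. Fill the marked entries with signs as in Lemma 2, and fill the others with zero.

Set $U_i(d)=Z_i(d)=f_j(d_{H_j})$ for $i\in I_j$, and $U_i=Z_i=0$ elsewhere. At radii up to $s$, the expectation in (1) is at most $2\mathbb E|U_i|\le2/q\le\theta_s$. At larger radii it vanishes. Every such population therefore lies in $\mathcal C_n(\theta)$, and it has $\sigma^2_{\rm opt}=0$. There are $J2^m/q$ signs, each with weight $g/(n2^m)$ in $\tau$.

We next bound the number $\nu$ of marked entries that the procedure finds. Fix a cell, and condition on $D$, the procedure's randomness and all other cells. If this cell contained only zeros, the procedure would inspect some number $b\le q$ of its distinct entries in a definite order. The actual run agrees with that run until it meets the mark.

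The mark is therefore found with probability $b/q$. The expected number of entries inspected in the cell is at least
$$\sum_{u=1}^b\{1-(u-1)/q\}\ge b/2 .$$
At most $Jk$ entries are inspected in total, so summing over cells gives $\mathbb E\nu\le2Jk/q$.

By Markov's inequality, the event $\mathcal E=\{\nu\le4Jk/q\}$ has probability at least $1/2$. Because $2^m\ge8k$, at least half of the signs are unread on $\mathcal E$, and their total weight is at least $gJ/(2nq)$. Moreover, since $p$ is uniform,
$$\mathbb E\{4p(1-p)\mathbf 1_{\mathcal E}\}\ge8\int_0^{1/4}p(1-p)\,dp>\tfrac15 .$$
Apply Lemma 2, including the marked positions in the extra randomness. It gives
$$\bar r_n\ge\frac n5\cdot\frac{\{gJ/(2nq)\}^2}{4Jk/q+2}=\{1+o(1)\}\frac{g^2J}{80nqk}.$$
The result follows from $q<4/\theta_s$. ∎

*Proof of Theorem 4.* Let $\Delta$ be the largest degree, and let $\theta_s=M_s^{-\alpha}$. In the definition of $\eta(s)$, take $s_{j+1}$ to be the first radius with $M_{s_{j+1}}\ge2M_{s_j}$. Since $M_{s+1}\le(\Delta+1)M_s$, we have $M_{s_{j+1}}\le2(\Delta+1)M_{s_j}$. Summing a geometric series gives
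$$\eta(s)^2\le CM_s^{1-\alpha}.$$
In particular, Assumption 1 holds.

For large $k$, let $s(k)$ be the largest radius allowed in Lemma 3. Then $M_{s(k)}\le z<2M_{s(k)+1}$, so $M_{s(k)}\asymp\log k$.

(i) The upper bound follows from Lemma 3. For the lower bound, take $m=\lceil\log_2(8k)\rceil$, and let $s$ be the smallest radius with $cM_{s+1}\ge m$. For large $k$, we have $\theta_s\ge(c/m)^\alpha$ and hence $2^m\ge4/\theta_s$. Lemma 4 applies with $g=1$ and $J\ge cn$.

(ii) Grids satisfy the condition of (i), which gives the upper bound. Let $d_0$ be the dimension, so that $M_s\asymp(1+s)^{d_0}$. Tile all but $o(n)$ units by cubes of side $l=\lceil\{\log_2(8k)\}^{1/d_0}\rceil$, and let $I_j=H_j$ be these cubes. Take $g=m=l^{d_0}$ and $s=d_0l$. Then $g^2J/n\to g\asymp\log k$ and $\theta_s\asymp(\log k)^{-\alpha}$. Lemma 4 gives the matching lower bound.

(iii) Here $M_s\asymp(\Delta-1)^s$, and the lower bound follows from (i). For the upper bound, let $s=s(k)$ and fix $s'>s$. We claim that, once the girth exceeds $8s'$, each $H\in\mathcal H_s$ lies in $\mathcal N(i,s')$ for at most $M_{s'-s}$ units $i$.

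Suppose $i_0$ is one such unit. All the others lie in $\mathcal N(i_0,2s')$, which spans a tree whose distances agree with those of the network. In a tree, a set of diameter at most $2s$ lies in some $s$-neighborhood. Hence $H$ contains two units $x,y$ with $\ell(x,y)>2s$.

Let $o$ be the unit at distance $s$ from $x$ on the path to $y$. From any unit $i$ of the tree, the path to at least one of $x,y$ passes through $o$. Thus $H\subseteq\mathcal N(i,s')$ implies $\ell(i,o)\le s'-s$, which proves the claim.

Use this count in (4), restricted to $\mathcal H_s$, with the consecutive radii $s,s+1,\dots,s+j_0$. Bound the remaining terms by Lemma 1. For every fixed $j_0$ and all large $n$,
$$\Big\{\frac1n\sum_{H\in\mathcal H_s}a_s(H)^2\Big\}^{1/2}\le\sum_{j=0}^{j_0-1}(M_{j+1}\theta_{s+j})^{1/2}+\eta(s+j_0)\le CM_s^{-\alpha/2}+\eta(s+j_0),$$
where $C$ is free of $s$ and $j_0$ because $\alpha>1$. Let $n\to\infty$ and then $j_0\to\infty$. Lemma 3 gives $e(k)\lesssim k^{-1}(\log k)^{-\alpha}$.

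(iv) Now $M_s=2s^2+2s+1$ and $\theta_s=\exp(-\gamma s)$. Consecutive radii give $\eta(s)^2\le C(s+1)^2\exp(-\gamma s)$, so Assumption 1 holds. Since $s(k)=(\frac12\log_2k)^{1/2}+O(1)$, Lemma 3 gives the upper bound.

For the lower bound, take $g=1$, $m=\lceil\log_2(8k)\rceil$, and the smallest $s$ with $M_{s+1}\ge m$. This radius is also $(\frac12\log_2k)^{1/2}+O(1)$, so $2^m\ge4/\theta_s$ for large $k$. All but $o(n)$ units have full $(s+1)$-neighborhoods, and Lemma 4 applies with $J/n\to1$. ∎
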